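# Exact Accelerated Termination for Strictly Convex Quadratic Programming Using Dual Decomposition with Active Set Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai, Bourdais and Guéguen showed that dual decomposition, combined with linear and cone programs, delivers a feasible ε-suboptimal solution of a strictly convex quadratic program in finitely many iterations when ε exceeds a threshold. We feed the analytical solutions back into the dual iteration and obtain, in exact arithmetic, the optimal solution of every feasible instance within an explicit number of cycles. Let $s$ be the number of positive multipliers returned, and let $\mu$ measure the conditioning of the nearly active constraints. After an explicitly bounded initial phase, $4s/\mu$ cycles suffice if these constraints are linearly independent, and a logarithmic factor more suffices without any constraint qualification. The first bound is sharp up to the factor 4 for the unaccelerated method. With suitably restarted fast gradient steps, $1/\mu$ is replaced by the square root of a condition number, up to a logarithm. No bound involves the smallest positive multiplier.

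*Keywords:* Quadratic programming, Finite termination, Dual decomposition, Active set

## 1. Introduction

A quadratic program that is solved online, for instance in model predictive control, must yield a feasible point after a predictable amount of work. Iterative and analytical methods each meet part of this requirement.

Iterative methods based on dual decomposition have cheap steps and known rates [2, 3], but in general they are feasible only in the limit. Finite termination is usually sought through identification of the active set. Díaz, Izquierdo Lehmann, Lu and Yang [4] bound the identification time of several primal-dual methods without strict complementarity. Their bounds depend on a stability radius, which tends to zero with the smallest positive slack and with the smallest positive multiplier.

Active set methods [5, 6, 7] solve equality constrained problems analytically and terminate exactly; see [8] for a recent account. Their worst-case step count can be computed offline for a given parametric family [9]. The best closed-form bound we know is due to Fujishige, Kitahara and Végh [10], who alternate first-order updates with analytical solutions. For nonnegative least squares with a matrix $D\in\mathbb R^{n\times m}$, they bound the number of linear systems by $O(m^2n^2\kappa^2\|D\|^2\log(m+\kappa))$, where $\kappa$ is the circuit imbalance of $(D\mid -I)$. Algorithms of Tardos type [11, 12] give operation counts that are independent of the right-hand side, for integer matrices. They are of a different nature, and we do not claim to improve them.

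Dai, Bourdais and Guéguen [1] combine the two approaches in their algorithm ASBSA. It guesses an active set from each dual iterate and tests the guess with a linear system, a linear program and a cone program. Their main result [1, Lemma 3] gives finite termination with a feasible ε-suboptimal point when $\epsilon>\bar\delta^2/(2\beta)$. (The square appears in their proof but not in their statement.) Here $\bar\delta$ is the least norm of the reduced gradient on the feasible set, and $\beta$ is the least eigenvalue of the reduced Hessian. No iteration bound is given, and Section 5.1 shows that ASBSA does need a threshold.

In this paper, each analytical solution becomes the next dual iterate. The resulting algorithm carries the update-and-stabilize scheme of [10] from least squares over to general strictly convex quadratic programs, and adds restarted fast gradient steps as in [15]. It uses no linear or cone program, and it returns the optimal solution, so it serves every $\epsilon\ge0$. Finite termination of such schemes is classical. Our two contributions are quantitative.

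First, we prove termination bounds for every feasible instance (Theorem 1). Apart from an initial phase governed by a slack radius $\Delta$, they are linear in the number $s$ of positive multipliers and do not depend on how small these multipliers are. For nonnegative least squares there is no initial phase, and the bound of [10] improves by a factor of order at least $m^2/s\ge m$.

Second, when the nearly active constraints are linearly independent, the bound after the initial phase is $4s/\mu$, with no logarithm. It also holds for the Goldfarb–Idnani method with the normalized most violated constraint rule (Corollary 2). For that method, and for ours without acceleration, the constant 4 cannot be replaced by a number below 1 (Proposition 1).

Counting steps across the scales of the solution goes back to Zhang's analysis of orthogonal matching pursuit [13], where indices are never dropped and a logarithmic factor appears. Our one-step estimate is of the type used in [14], and the proximity arguments for dependent constraints are adapted from [10]. The integral count in Lemma 5 is what avoids the logarithm.

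Section 2 fixes the problem and its parameters. Section 3 presents the algorithm, and Section 4 proves the bounds. Section 5 contains examples and comparisons, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is the $i$-th unit vector, $M^\dagger$ is the pseudoinverse of $M$, and $t_+=\max\{t,0\}$. The set of indices of the nonzero entries of $\lambda$ is $\operatorname{supp}\lambda$. The matrix $G_W$ consists of the columns of $G$ indexed by $W$. Vectors indexed by $W$ are extended by zeros when needed.

## 2. Problem statement and fundamentals

### 2.1. Problem statement and main objective

As in [1], we consider
$$\mathcal J^*=\min_y\ \mathcal J(y)=\tfrac12y^TRy\quad\text{s.t.}\quad Ay=b,\quad Cy\le d,\tag{1}$$
where $R$ is positive definite. A feasible $y$ with $\mathcal J(y)-\mathcal J^*\le\epsilon$ is called ε-suboptimal.

**Assumption 1.** Problem (1) is feasible, and arithmetic is exact.

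We need neither compactness, nor a Slater point, nor strict complementarity. Our objective is to bound the work needed to return the optimal solution $y^*$.

Let $y_0$ minimize $\mathcal J$ subject to $Ay=b$. Let the $n$ columns of $Z$ form a basis of $\ker A$ with $Z^TRZ=I$. Then $\mathcal J(y_0+Zx)=\mathcal J(y_0)+\frac12\|x\|^2$. Inequalities with $C_iZ=0$ hold automatically and are deleted. We suppose that $m\ge1$ inequalities remain, since otherwise $y^*=y_0$. Put
$$a_i=\frac{(C_iZ)^T}{\|C_iZ\|},\qquad c_i=\frac{d_i-C_iy_0}{\|C_iZ\|},\qquad G=(a_1,\dots,a_m).$$
Then $y^*=y_0+Zx^*$, where $x^*$ solves
$$\min_x\ \tfrac12\|x\|^2\quad\text{s.t.}\quad G^Tx\le c.\tag{2}$$
We write $\sigma=c-G^Tx^*\ge0$ for the optimal slacks.

### 2.2. Dual problem and iterative process

The dual of (2) is to maximize $q$ over $\lambda\ge0$, where
$$q(\lambda)=-\tfrac12\|G\lambda\|^2-c^T\lambda,\qquad x(\lambda)=-G\lambda,\qquad v(\lambda)=\nabla q(\lambda)=G^Tx(\lambda)-c.\tag{3}$$
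Thus $v_i(\lambda)$ is the violation of constraint $i$ at $x(\lambda)$. Since the constraints are affine, optimal multipliers exist. Each optimal $\lambda^\circ$ satisfies $x(\lambda^\circ)=x^*$, $v(\lambda^\circ)=-\sigma$ and $\sigma^T\lambda^\circ=0$. Let $\Lambda$ be the least $\ell_1$ norm of an optimal multiplier.

Define the dual gap $\gamma(\lambda)=q(\lambda^\circ)-q(\lambda)$ and the primal error $r(\lambda)=\|x(\lambda)-x^*\|$. Expanding $q$ at $\lambda^\circ$ and at $\lambda$ gives, for every optimal $\lambda^\circ$,
$$\gamma(\lambda)=\tfrac12r(\lambda)^2+\sigma^T\lambda,\tag{4}$$
$$\gamma(\lambda)=v(\lambda)^T(\lambda^\circ-\lambda)-\tfrac12r(\lambda)^2.\tag{5}$$

Up to rescaling of the multipliers, $\mathcal J(y_0)+q$ is the dual function of (1) maximized over the equality multipliers. Any dual iterate for (1) therefore supplies a $\lambda\ge0$ whose gap is no larger.

Let $L=\|G\|^2\in[1,m]$. The fast dual gradient method starts from $w^1=\zeta^0=\lambda\ge0$ and $t_1=1$, and iterates
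$$\zeta^k=\Big(w^k+\frac{v(w^k)}{L}\Big)_+,\quad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\quad w^{k+1}=\zeta^k+\frac{t_k-1}{t_{k+1}}(\zeta^k-\zeta^{k-1}).\tag{6}$$
We write $\mathrm{FG}_p(\lambda)=\zeta^p$. Beck and Teboulle [16, Section 4, proof of Theorem 4.4] show that $t_k\ge(k+1)/2$ and that, for $k\ge1$ and every optimal $\lambda^\circ$,
$$\tfrac2Lt_k^2\gamma(\zeta^k)+\|t_k\zeta^k-(t_k-1)\zeta^{k-1}-\lambda^\circ\|^2\le\|\lambda-\lambda^\circ\|^2.$$
The point $\zeta^k$ is a convex combination of $\zeta^{k-1}$ and $t_k\zeta^k-(t_k-1)\zeta^{k-1}$. Hence, for $p\ge1$,
$$\gamma(\mathrm{FG}_p(\lambda))\le\frac{2L\|\lambda-\lambda^\circ\|^2}{(p+1)^2},\qquad\|\mathrm{FG}_p(\lambda)-\lambda^\circ\|\le\|\lambda-\lambda^\circ\|,\tag{7}$$
where the second inequality follows by induction.

### 2.3. Nearly active constraints

A *two-sided bound* is a pair $\{i,i'\}$ with $a_{i'}=-a_i$ and $c_i+c_{i'}>0$.

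**Definition 1 (Admissible radius).** For $\Delta\in(0,\infty]$, let $N=\{i:\sigma_i<\Delta\}$. The radius $\Delta$ is admissible if it is of at least one of the following types.

- *Type I:* $N$ can be partitioned into singletons and two-sided bounds so that choosing one normal $a_i$ from each part gives a linearly independent family.
- *Type II:* the equations $a_i^Tx=c_i$, $i\in N$, have a common solution.

Its conditioning $\mu\in(0,1]$ is the least eigenvalue of $G_I^TG_I$ over all nonempty $I\subseteq N$ with linearly independent normals. We set $\mu=1$ if $N=\emptyset$.

**Remark 1.** Every feasible instance has a radius of type II, namely the smallest positive slack, or $\infty$ if all slacks vanish. Indeed, $N$ is then the set of constraints active at $x^*$. This radius is also of type I if the active normals are linearly independent.

Much larger radii may be admissible. Suppose that the inequalities are $\underline d\le\bar Cy\le\bar d$ with $\underline d<\bar d$, and that the rows of $A$ and $\bar C$ together are linearly independent. Then $\Delta=\infty$ is of type I, and $\mu$ depends only on $R$, $A$ and $\bar C$.

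## 3. Active set feedback algorithm (ASFA)

In this section, we turn a dual iterate into an analytical solution without lowering its dual value, and we restart the iteration from there.

**Definition 2 (Stable multiplier).** A vector $\lambda\ge0$ is stable if $v_i(\lambda)=0$ for all $i\in\operatorname{supp}\lambda$.

For a stable $\lambda$ with support $W$, the point $x(\lambda)$ minimizes $\frac12\|x\|^2$ subject to $G_W^Tx=c_W$. Algorithm 1 computes a stable multiplier. It is the inner loop of [5, 6, 10], with an additional branch for inconsistent equations.

---

**Algorithm 1** $\mathrm{Stab}(\lambda)$, for $\lambda\ge0$

1. Set $W=\operatorname{supp}\lambda$. If $W=\emptyset$, **return** $0$.
2. If $G_W^Tx=c_W$ is solvable, set $z=(G_W^TG_W)^\dagger v_W(\lambda)$, and **return** $\lambda+z$ if $\lambda+z\ge0$.
3. If it is not solvable, let $z$ be the orthogonal projection of $-c_W$ onto $\ker G_W$.
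4. Replace $\lambda$ by $\lambda+tz$, where $t$ is the largest number with $\lambda+tz\ge0$. Go to Step 1.

---

A *pass* is one execution of this loop. It requires only linear algebra with $G_W$.

**Lemma 1.** *Algorithm 1 returns a stable multiplier and never decreases $q$. Every pass except the last removes an index from the support.*

PROOF. In the solvable case, $v_W(\lambda)$ lies in the range of $G_W^T$, so $v_W(\lambda+z)=0$. Thus $\lambda+z$ maximizes the concave function $q$ over all vectors supported in $W$, and $q$ is nondecreasing along the segment from $\lambda$ to $\lambda+z$. If $\lambda+z\ge0$, this point is stable. Otherwise $t<1$ in Step 4, and an entry becomes zero.

In the unsolvable case, $z\ne0$, $Gz=0$ and $\sigma^Tz=c^Tz=-\|z\|^2<0$. Hence $z$ has a negative entry, so $t$ is finite and an entry becomes zero. Moreover, $q(\lambda+tz)=q(\lambda)+t\|z\|^2$. ■

---

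**Algorithm 2** Active Set Feedback Algorithm (ASFA)

1. Choose $\lambda^{\rm init}\ge0$ and an integer $p\ge0$. Set $\lambda^0=\mathrm{Stab}(\lambda^{\rm init})$ and $j=0$.
2. Let $\nu_j=\max_iv_i(\lambda^j)$, attained at $i_j$. If $\nu_j\le0$, **return** $y_0+Zx(\lambda^j)$.
3. Let $\tilde\lambda$ be whichever of $\lambda^j+\nu_je_{i_j}$ and $\mathrm{FG}_p(\lambda^j)$ has the larger value of $q$.
4. Set $\lambda^{j+1}=\mathrm{Stab}(\tilde\lambda)$, increase $j$ by one, and go to Step 2.

---

We call the passage from $\lambda^j$ to $\lambda^{j+1}$ *cycle $j$*, and write $\gamma_j=\gamma(\lambda^j)$ and $r_j=r(\lambda^j)$. For $p=0$, Step 3 always selects the first candidate.

**Lemma 2.** *ASFA returns $y^*$ after a finite number $K$ of cycles, and $\lambda^K$ is optimal. For $j<K$,*
$$\gamma_j-\gamma_{j+1}\ge\tfrac12\nu_j^2>0.\tag{8}$$
*The total number of passes is at most $(m+1)(K+1)$. If $p=0$, it is at most $2K+1+|\operatorname{supp}\lambda^{\rm init}|$.*

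PROOF. Since $\|a_i\|=1$, we have $q(\lambda^j+\nu_je_{i_j})=q(\lambda^j)+\nu_j^2/2$. Lemma 1 then gives (8). Stable multipliers with the same support have the same value of $q$, so no support is repeated and $K$ is finite. A stable multiplier with $v\le0$ satisfies the KKT conditions.

There are $K+1$ calls of Algorithm 1, each with at most $m+1$ passes. If $p=0$, every cycle inserts one index, so at most $K+|\operatorname{supp}\lambda^{\rm init}|$ passes can remove one. ■

## 4. Optimization properties of ASFA

In this section, we fix an admissible radius $\Delta$, with its set $N$ and conditioning $\mu$, and we put
$$\lambda^*=\lambda^K,\qquad S=\operatorname{supp}\lambda^*,\qquad s=|S|,\qquad T_j=S\setminus\operatorname{supp}\lambda^j.$$
The constraints in $S$ are active at $x^*$. So $S\subseteq N$, and $s$ is at most the number of active constraints.

A cycle $j<K$ is *local* if $\gamma_j<\Delta^2/2$. By (8), all cycles after a local one are local. In a local cycle, every $i$ with $v_i(\lambda^j)\ge0$ belongs to $N$, because (4) gives
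$$\sigma_i=a_i^T(x(\lambda^j)-x^*)-v_i(\lambda^j)\le r_j<\Delta.$$
In particular, $\operatorname{supp}\lambda^j\subseteq N$.

### 4.1. Bounding the gap by the missing multipliers

**Lemma 3.** *For every local cycle $j$ there is a vector $u$ such that $\lambda^j+u$ is optimal, each $u_i$ lies between $0$ and $\lambda_i^*-\lambda_i^j$, and $\mu\|u\|^2\le r_j^2\le2\gamma_j$. For type I, one can take $u=\lambda^*-\lambda^j$. Moreover,*
$$\gamma_j\le\sum_{i\in T_j}\Big(\nu_ju_i-\frac\mu2u_i^2\Big),\tag{9}$$
$$\gamma_j\le\frac{s\nu_j^2}{2\mu},\qquad\gamma_{j+1}\le\Big(1-\frac\mu s\Big)\gamma_j.\tag{10}$$

PROOF. The vector $z=\lambda^*-\lambda^j$ is supported in $N$, and $\|Gz\|=r_j$. The inequality $r_j^2\le2\gamma_j$ follows from (4).

First, consider type I. The two members of a two-sided bound $\{i,i'\}$ cannot both be tight, so no stable multiplier is positive on both. Hence $z_iz_{i'}\le0$. The pair contributes $(z_i-z_{i'})a_i$ to $Gz$, and $(z_i-z_{i'})^2\ge z_i^2+z_{i'}^2$. Therefore $\|Gz\|^2\ge\mu\|z\|^2$, and $u=z$ has the required properties.

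Second, consider type II. The polyhedron
$$P=\{w:\ Gw=Gz,\ \ w_iz_i\ge0\text{ for all }i,\ \ \operatorname{supp}w\subseteq\operatorname{supp}z\}$$
contains $z$ and contains no line. So $z=u+\omega$, where $u$ is a convex combination of vertices of $P$ and $\omega$ is a recession direction of $P$. The normals in the support of a vertex are linearly independent. Every vertex therefore has norm at most $r_j/\sqrt\mu$, and so does $u$.

The signs of both $u$ and $\omega$ conform to those of $z$, so $u_i$ lies between $0$ and $z_i$. In particular, $\lambda^j+u\ge0$. We have $G\omega=0$, and $c^T\omega=\bar x^TG\omega=0$ for a common solution $\bar x$ of the equations indexed by $N$. Thus $\lambda^j+u=\lambda^*-\omega$ is optimal.

For both types, apply (5) with $\lambda^\circ=\lambda^j+u$:
$$\gamma_j\le v(\lambda^j)^Tu-\tfrac\mu2\|u\|^2.$$
On $\operatorname{supp}\lambda^j$ we have $v_i(\lambda^j)=0$. Elsewhere, $0\le u_i\le\lambda_i^*$ and $v_i(\lambda^j)\le\nu_j$. This proves (9), and $T_j\ne\emptyset$ because $\gamma_j>0$. Each term in (9) is at most $\nu_j^2/(2\mu)$, which gives the first part of (10). The second part follows from (8). ■

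Linear convergence alone does not bound $K$. The next lemma shows that an index of $S$ can be missing only while the gap is large compared with its final multiplier.

**Lemma 4.** *Let $B=10ms/\mu$. For every local cycle $j$ and every $i\in T_j$,*
$$\lambda_i^*\le B\sqrt{2\gamma_j/\mu}.\tag{11}$$

PROOF. Put $\rho_l=\sqrt{2\gamma_l/\mu}$. For type I, Lemma 3 gives $\lambda_i^*=u_i\le\rho_j$, and $B\ge1$. For type II, we first show that every local cycle $l$ satisfies
$$\|(\lambda^{l+1}-\lambda^l)_N\|\le5m\rho_l.\tag{12}$$

In Step 3 of ASFA, the first candidate is at distance $\nu_l\le\sqrt{2\gamma_l}\le\rho_l$ from $\lambda^l$, by (8). The second is at distance at most $2\rho_l$, by (7) applied to the optimal multiplier of Lemma 3. So $\|\tilde\lambda-\lambda^l\|\le2\rho_l$.

Now let $h$ be the displacement in one pass of $\mathrm{Stab}(\tilde\lambda)$, and let $W$ be the support at the start of that pass. Both endpoints are nonnegative and have gap at most $\gamma_l$. By (4),
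$$\|Gh\|\le2\sqrt{2\gamma_l},\qquad\sum_{i\notin N}|h_i|\le\frac{2\gamma_l}\Delta\le\sqrt{2\gamma_l}.$$
The columns of $G$ have unit norm, so $\|Gh_N\|\le3\sqrt{2\gamma_l}$.

We claim that $h$ is orthogonal to every $\omega$ that is supported in $W\cap N$ and satisfies $G\omega=0$. In the solvable case, $h$ is orthogonal to all of $\ker G_W$. In the unsolvable case, $h^T\omega=-t\,c^T\omega$, which vanishes because $\Delta$ is of type II.

Consequently, $h_N$ has the least norm among the solutions of $Gw=Gh_N$ supported in $W\cap N$. One such solution is supported on linearly independent normals. Hence $\|h_N\|\le\|Gh_N\|/\sqrt\mu\le3\rho_l$. At most $m$ passes have $W\ne\emptyset$, so the left side of (12) is at most $(2+3m)\rho_l\le5m\rho_l$.

Finally, $i\in N$ and $\lambda_i^j=0$. Summing (12) and using (10), we obtain
$$\lambda_i^*\le5m\sum_{l=j}^{K-1}\rho_l\le\frac{5m\rho_j}{1-\sqrt{1-\mu/s}}\le\frac{10ms}\mu\rho_j.\qquad■$$

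### 4.2. Counting the local cycles

**Lemma 5.** *Let $\Psi:(0,\infty)\to[0,\infty)$ be nondecreasing, with $\gamma_j\le\Psi(\nu_j)$ for every local cycle $j$. Then the number of local cycles is at most*
$$4\int_0^\infty\frac{\Psi(t)}{t^3}\,dt.$$

PROOF. Let $F(t)$ be the sum of $\nu_j^2/2$ over the local cycles with $\nu_j\le t$. If this sum is nonempty and $j$ is its first index, telescoping (8) gives
$$F(t)\le\gamma_j\le\Psi(\nu_j)\le\Psi(t).$$
So $F\le\Psi$ everywhere. Each local cycle contributes exactly $\int_{\nu_j}^\infty2\nu_j^2t^{-3}\,dt=1$ to $4\int_0^\infty F(t)t^{-3}\,dt$. ■

### 4.3. Termination bounds

**Theorem 1.** *Under Assumption 1, for any $\lambda^{\rm init}\ge0$ and $p\ge0$, ASFA returns the optimal solution of (1). Let $s$ be the number of positive entries of its final multiplier. Let $\Delta$ be any admissible radius, let $\mu$ be its conditioning, and put $\ell=\ln(5m/\mu)$. The number of cycles is $K=K_0+K_{\rm loc}$, where*
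$$K_0\le\frac{4\Lambda^2}{\Delta^2},\qquad K_0=0\ \text{ if }\ \gamma(\lambda^{\rm init})<\frac{\Delta^2}2,$$
*and*

*(i) $K_{\rm loc}\le4s/\mu$ if $\Delta$ is of type I;*

*(ii) $K_{\rm loc}\le5s\ell/\mu$ if $\Delta$ is of type II;*

*(iii) $K_{\rm loc}\le9s\ell$ for either type, if $(p+1)^2\ge8L/\mu$.*

PROOF. Optimality is Lemma 2. Let $K_{\rm loc}$ count the local cycles and $K_0$ the others. We may assume $K\ge1$.

First, we bound $K_0$. Stability gives $v(\lambda^j)^T\lambda^j=0$. Applying (5) to an optimal multiplier of least $\ell_1$ norm yields $0<\gamma_j\le\nu_j\Lambda$ for $j<K$. By (8),
$$\gamma_j-\gamma_{j+1}\ge\gamma_j^2/(2\Lambda^2).$$
It follows that $\gamma_0\le2\Lambda^2$, and that $1/\gamma_{j+1}-1/\gamma_j\ge1/(2\Lambda^2)$ whenever $j+1<K$. Hence $\gamma_j\le2\Lambda^2/(j+1)$, and a cycle that is not local has $j+1\le4\Lambda^2/\Delta^2$. If $\gamma(\lambda^{\rm init})<\Delta^2/2$, all cycles are local by Lemma 1.

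From here on we assume $K_{\rm loc}\ge1$, so that $s\ge1$.

(i) In (9) we have $u_i=\lambda_i^*$ for $i\in T_j$. So Lemma 5 applies with
$$\Psi(t)=\sum_{i\in S}\lambda_i^*\Big(t-\frac{\mu\lambda_i^*}2\Big)_+.$$
For $\tau>0$ we have $\int_\tau^\infty(t-\tau)t^{-3}dt=1/(2\tau)$. Each $i\in S$ therefore contributes exactly $1/\mu$ to $\int_0^\infty\Psi(t)t^{-3}dt$, whatever the size of $\lambda_i^*$. Thus $K_{\rm loc}\le4s/\mu$.

(ii) Put $E=B\sqrt s\ge1$. By (11) and (10), every $i\in T_j$ satisfies $\nu_j\ge\mu\lambda_i^*/E$. For $i\in S$, define the nondecreasing function
$$\psi_i(t)=\begin{cases}0,&t<\mu\lambda_i^*/E,\\ t^2/(2\mu),&\mu\lambda_i^*/E\le t\le\mu\lambda_i^*,\\ t\lambda_i^*-\mu(\lambda_i^*)^2/2,&t>\mu\lambda_i^*.\end{cases}$$
For $t\ge\mu\lambda_i^*/E$, this is the maximum of $tu_i-\mu u_i^2/2$ over $0\le u_i\le\lambda_i^*$. By (9), Lemma 5 applies with $\Psi=\sum_{i\in S}\psi_i$. Direct integration gives
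$$4\int_0^\infty\frac{\psi_i(t)}{t^3}\,dt=\frac{2\ln E+3}\mu.$$
Since $E\le10m^{5/2}/\mu$ and $3+2\ln10<5\ln5$, we have $2\ln E+3\le5\ell$.

(iii) By (7) and Lemma 3, every local cycle satisfies
$$\gamma_{j+1}\le\frac{2L}{(p+1)^2}\cdot\frac{2\gamma_j}\mu\le\frac{\gamma_j}2.$$
Assign cycle $j$ to an index $i\in T_j$ with the largest $\lambda_i^*$. By (9) and (8), $\gamma_j\le s\lambda_i^*\nu_j\le s\lambda_i^*\sqrt{2\gamma_j}$. Together with (11), this gives
$$\frac{\mu(\lambda_i^*)^2}{2B^2}\le\gamma_j\le2s^2(\lambda_i^*)^2.$$
The ratio of the two endpoints is $4s^2B^2/\mu\le400m^6/\mu^3$. The gap at least halves in each cycle, so at most $\log_2(800m^6/\mu^3)\le9\ell$ cycles are assigned to any one index of $S$. ■

**Remark 2.** ASFA does not need to know $\Delta$, $\mu$ or $s$. The bounds on $K_0$ and in (i) and (ii) hold for all admissible radii of the stated type at once. Only the choices of $p$ and $\lambda^{\rm init}$ in the next corollary use these parameters, and a wrong choice does not affect correctness.

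**Corollary 1.** *Let $\Delta$ be admissible. Take $k=\lceil2\sqrt L\,\Lambda/\Delta\rceil$, $\lambda^{\rm init}=\mathrm{FG}_k(0)$ and $p=\lfloor\sqrt{8L/\mu}\rfloor$. Then ASFA returns $y^*$ within $9s\ell$ cycles, and the total number of steps (6) is at most*
$$\Big\lceil\frac{2\sqrt L\,\Lambda}\Delta\Big\rceil+26\,s\sqrt{\frac L\mu}\,\ln\frac{5m}\mu.$$

PROOF. We have $\gamma(\lambda^{\rm init})<\Delta^2/2$. This follows from (7) if $k\ge1$, and it is immediate if $k=0$, since then $\Lambda=0$ or $\Delta=\infty$. Now apply Theorem 1(iii) and $9\sqrt8<26$. ■

The same analysis covers the method of Goldfarb and Idnani [7]. That method starts from $\lambda=0$ and keeps a working set of tight constraints with linearly independent normals, which contains $\operatorname{supp}\lambda$. In one cycle it selects a violated constraint $i$ and raises $\lambda_i$ until that constraint is tight. Meanwhile it keeps the working constraints tight, and drops those whose multipliers would become negative.

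**Corollary 2.** *Apply the Goldfarb–Idnani method to (2), always selecting a most violated constraint. Its number of cycles satisfies the bound on $K_0$ and bounds (i) and (ii) of Theorem 1.*

*In particular, consider minimizing $\frac12y^TRy+f^Ty$ over a box $\underline y\le y\le\bar y$ with $\underline y<\bar y$. The method, applied to the normalized form (2), needs at most $4s\,\mathrm{cond}(R)$ cycles, where $\mathrm{cond}(R)=\|R\|\|R^{-1}\|$.*

PROOF. The proofs of these bounds used only three properties of the sequence $(\lambda^j)$: stability, inequality (8) and, for type II, inequality (12). Stability holds by construction.

Parametrize cycle $j$ by $t=\lambda_i$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the current working normals. Between drops,
$$\frac{dx}{dt}=-\Pi a_i,\qquad\frac{dv_i}{dt}=-\|\Pi a_i\|^2\ge-1,\qquad\frac{dq}{dt}=v_i.$$
Since $v_i$ decreases from $\nu_j$ to $0$, the gain in $q$ is at least $\int_0^{\nu_j}(\nu_j-t)\,dt=\nu_j^2/2$. This is (8).

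In a local cycle, the initial working set $W$ and the index $i$ lie in $N$. For type II, the normals indexed by $W\cup\{i\}$ are linearly independent, since otherwise consistency of their equations would force $v_i(\lambda^j)=0$. The vector $\lambda^{j+1}-\lambda^j$ is supported in $W\cup\{i\}$. Its norm is therefore at most $(r_j+r_{j+1})/\sqrt\mu\le2\sqrt{2\gamma_j/\mu}$, which implies (12).

For the box problem, a translation removes $f$, and $\Delta=\infty$ is of type I. One normal from each pair gives the Gram matrix $H^{-1/2}R^{-1}H^{-1/2}$, where $H$ is the diagonal part of $R^{-1}$. Its least eigenvalue is at least $1/\mathrm{cond}(R)$. ■

## 5. Analytical examples and comparisons

### 5.1. Comparison with ASBSA

Take $R=\operatorname{diag}(1,4)$, no equality constraints, and $1\le y_i\le3$. Then $\mathcal J^*=5/2$, $\beta=1$ and $\bar\delta^2=17$. Start the dual gradient iteration of [1] with multipliers $(2,8)$ on the lower bounds and $0$ on the upper bounds. Use the diminishing step sizes $\alpha_k=1/(k+3)$. Then $y^0=(2,2)$ and
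$$y_i^{k+1}-1=(1-\alpha_k/R_{ii})(y_i^k-1).$$
The iterates converge to $y^*$ from the interior of the box, so the guessed active set is always empty.

For the empty set, the first two tests of ASBSA require $y=0$ to be feasible, and they fail. The third requires a feasible $y$ with $\|Ry\|^2\le2(\epsilon+g)$, where $g\le5/2$ is the best dual value found. It fails whenever $\epsilon<6$. Thus ASBSA never stops for these $\epsilon$, while Theorem 1(i) applies with $\Delta=\infty$ and $\mu=1$.

### 5.2. Comparison for nonnegative least squares

Let $D\in\mathbb R^{n\times m}$ have rank $n$ and nonzero columns of norm at most $\alpha$. The problem $\min_{w\ge0}\frac12\|Dw-f\|^2$ is equivalent to the dual problem (3), where $G$ consists of the normalized columns of $D$ and $c=-G^Tf$. So $\Delta=\infty$ is of type II, and $K_0=0$.

Take $p=0$ and $\lambda^{\rm init}=0$. As in the proof of Corollary 2, the supports stay linearly independent, so $s\le n$. By [10, Lemma 2.3], $\|w\|\le n\kappa\|Dw\|$ whenever $w$ is supported on linearly independent columns. Hence $1/\mu\le n^2\kappa^2\alpha^2$. Also $\alpha\le\sqrt n\,\kappa$, because each column of $D$ forms a circuit with columns of $-I$. Theorem 1(ii) and Lemma 2 bound the number of linear systems by
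$$O\big(s\,n^2\kappa^2\alpha^2\log(m+\kappa)\big).$$
The bound of [10, Theorem 4.1], for coordinate updates as well as projected gradient updates, has $m^2\|D\|^2$ in place of $s\alpha^2$.

For unit columns, the number of gradient steps in [10] is bounded by $O(mn^2\kappa^2\|D\|^2\log(m+\kappa))$. Corollary 1 lowers this to $O(sn\kappa\|D\|\log(m+\kappa))$.

### 5.3. Sharpness of the bound $4s/\mu$

**Proposition 1.** *Let $s\ge2$ be even and let $\theta<1$. There are instances of (2) with linearly independent normals, exactly $s$ positive optimal multipliers and arbitrarily small $\mu$ (for $\Delta=\infty$), on which ASFA with $p=0$ and $\lambda^{\rm init}=0$ needs at least $\theta s/\mu$ cycles. The same holds for the method of Corollary 2.*

PROOF. First, let $s=2$. Choose $0<\eta<\xi<1$ with $\eta^2(1-\xi^2)/\xi^2>\theta$. Let $f_0,\dots,f_{k+1}$ be an orthonormal basis of $\mathbb R^{k+2}$, and put
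$$a_\pm=\eta f_0\pm\sqrt{1-\eta^2}\,f_{k+1},\qquad a_l=\xi f_0+\sqrt{1-\xi^2}\,f_l\quad(1\le l\le k),\qquad c=-G^Tf_0.$$
These normals are linearly independent. The solution is $x^*=-f_0$, and its only positive multipliers are $\lambda_\pm^*=1/(2\eta)$.

For $0\le j\le k$, give $j$ of the indices $1,\dots,k$ the multiplier $\xi/(1+(j-1)\xi^2)$, and give all other indices the multiplier $0$. Put $\pi_j=(1-\xi^2)/(1+(j-1)\xi^2)>0$. The violations are then $0$ on the $j$ chosen indices, $\xi\pi_j$ on the remaining indices in $\{1,\dots,k\}$, and $\eta\pi_j$ on $\pm$.

This multiplier is therefore stable. If $j<k$, both methods select another index in $\{1,\dots,k\}$. The maximizer of $q$ on the enlarged support is positive there, so they move to the multiplier of the same form with $j+1$ indices. Hence $K\ge k$.

The matrix $G^TG$ has the eigenvalues $2(1-\eta^2)$ and $1-\xi^2$, together with those of
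$$\begin{pmatrix}2\eta^2&\sqrt{2k}\,\eta\xi\\ \sqrt{2k}\,\eta\xi&1+(k-1)\xi^2\end{pmatrix}.$$
This matrix has determinant $2\eta^2(1-\xi^2)$ and trace $k\xi^2+O(1)$. Thus
$$\frac{k\mu}2\to\frac{\eta^2(1-\xi^2)}{\xi^2}>\theta\qquad(k\to\infty),$$
which proves the claim for $s=2$.

For general $s$, take the orthogonal direct sum of $s/2$ copies. This leaves $\mu$ unchanged. Each cycle changes only the copy that contains the selected constraint, and acts on it as above. So $K\ge sk/2\ge\theta s/\mu$ for large $k$. ■

## 6. Conclusion

Feeding analytical solutions back into the dual iteration removes the threshold on ε from the termination result of [1], together with its linear and cone programs. For every feasible strictly convex problem, the optimal solution is reached within an explicit number of cycles. After the initial phase, the bound is linear in the number of positive multipliers and independent of their sizes. For linearly independent constraints and the unaccelerated method, it is sharp up to the factor 4.

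The bounds are not polynomial in the input length, since $1/\mu$ can be exponentially large. The initial phase also depends on the right-hand side unless $\Delta=\infty$ is admissible. We have not determined whether that dependence or the logarithm in Theorem 1(ii) can be removed, and we have not studied rounding errors or numerical performance.
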